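\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof}~}{\hfill$\Box$\medskip}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\parskip 2pt

\title{The cost of reducing stable contract networks to weak orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Danilov and Karzanov reduced the stability problem on a finite hypergraph of contracts with path-independent choice functions to the case of weak orders. Their reduction splits agents into subagents and replaces contracts by copies, each copy involving one subagent of every participant. Suppose that contracts have at most $r\ge2$ participants and that every choice function is a union of at most $\ell\ge2$ linear ones. Then the reduction uses at most $\ell$ subagents per agent, $\ell^r$ copies per contract, and indifference classes of size $\ell^{r-1}$. We ask how far these numbers can be lowered by any other splitting of this kind, with no auxiliary contracts.

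In the worst case the first two numbers cannot be lowered at all. For binary contracts neither can the third: there are bipartite graphs every reduction of which, however large, has an indifference class of size at least $\ell$, and $\ell$ can be exponential in the number of contracts. For larger $r$ we construct a reduction whose classes have size at most $r^{r-1}\ell$. So for each fixed $r$ the optimal size is of order $\ell$.
\end{abstract}

\section{Introduction}

A college with several places can be regarded as several colleges with one place each. This familiar device reduces the admission problem of Gale and Shapley~\cite{GS} to the marriage problem; see~\cite{RS}. Danilov and Karzanov~\cite[Theorem~3.1]{DK} found a version of it for arbitrary networks of contracts. There a contract may have many participants, and each agent selects contracts by a path-independent choice function, or \emph{Plott function}~\cite{P}. By a theorem of Aizerman and Malishevski~\cite{AM}, such a function collects the best elements of several linear orders. One introduces a subagent for each order, and a copy of a contract for each way of selecting subagents of its participants. The stable systems of the new network project onto those of the old one.

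This construction, which we call the \emph{product reduction}, has two drawbacks. The new network may be very large. Also its agents have weak orders rather than linear ones, since a subagent does not distinguish between the copies of a contract. It is natural to hope for something better. Indeed, a college with $q$ places facing students with linear orders needs only $q$ subagents and no ties, although its choice function is generally a union of many more linear orders. Danilov~\cite{D} extended this economical splitting to sequential choice functions on one side of a market. Neme and Oviedo~\cite{NO} obtained linear orders for firms with arbitrary Plott functions in a many-to-one market, by changing the notion of stability. For bipartite graphs with size monotone choice functions, Karzanov~\cite{K}, extending a result of Fleiner, split the agents so that every stable system lifts to a stable matching; additional stable matchings may appear.

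Less is known in the negative direction. The least number of orders representing a Plott function has been well studied~\cite{ES,Ko,DDY}, but the example of a college shows that it does not by itself bound the size of a reduction. Echenique's count of choice functions~\cite{E} rules out short encodings of all of them, but says nothing about ties. Ties cannot always be avoided, because in a marriage problem the same agents are single in all stable matchings~\cite{GSo}, and this fails for weak orders; see also the example in~\cite[Sec.~5]{D}. To our knowledge, it had not been excluded that ties of size two always suffice.

We prove two main results. The first consists of three lower bounds which hold for every way of splitting agents and copying contracts. They show that the product reduction is exactly optimal in the worst case as to the number of subagents (Theorem~\ref{th:agents}), the number of copies (Theorem~\ref{th:copies}) and, for binary contracts, the size of ties (Theorem~\ref{th:ties}). The last bound holds regardless of the size of the new network. It yields bipartite graphs with $m$ contracts which require ties of size $2^{\Omega(m)}$. The second result (Theorem~\ref{th:upper}) is a new reduction, which makes the size of ties linear in the number of orders when the contracts have a bounded number of participants. For contracts with at most $r\ge2$ participants and unions of at most $\ell\ge2$ linear orders, the bounds are as follows.

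\begin{center}
\begin{tabular}{l|c|c|c}
 & product reduction & lower bound & new reduction\\ \hline
subagents of an agent & $\ell$ & $\ell$ & $r\ell$\\
copies of a contract & $\ell^r$ & $\ell^r$ & $r^{r+1}\ell^r$\\
size of ties & $\ell^{r-1}$ & $\ell$ & $r^{r-1}\ell$
\end{tabular}
\end{center}

\noindent The lower bounds use only one half of the definition of a reduction, namely that every stable system can be lifted. They do not concern gadgets with auxiliary contracts, such as those in~\cite{CF}.

\section{Basic definitions and settings}

We use the notation of~\cite{DK}. Let $(I,C)$ be a finite hypergraph, possibly with parallel edges. Its vertices are \emph{agents}, its edges are \emph{contracts}, and $P(c)\ne\emptyset$ is the set of participants of $c$. The \emph{rank} is the maximum of $|P(c)|$. For $S\subseteq C$, put $S(i)=\{c\in S\colon i\in P(c)\}$. We say that $i$ \emph{holds} the contracts of $S(i)$, and that $i$ is \emph{idle} if $S(i)=\emptyset$. The \emph{degree} of $i$ is $|C(i)|$.

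Each agent $i$ is equipped with a choice function (CF) $f_i$ on $C(i)$. All CFs below are non-empty-valued Plott functions on finite sets. That is, $\emptyset\ne f(A)\subseteq A$ for $A\ne\emptyset$, $f(\emptyset)=\emptyset$, and $f(A\cup B)=f(f(A)\cup B)$. In particular,
\begin{equation}\label{eq:star}
f(f(M)\cup c)=f(M)\qquad\mbox{for all } c\in M.
\end{equation}
A system $S\subseteq C$ is \emph{stable} if, for every contract $c$,
\begin{equation}\label{eq:stable}
c\in S\quad\Longleftrightarrow\quad c\in f_i(S(i)\cup c)\ \mbox{ for all } i\in P(c).
\end{equation}
This combines the conditions {\bf S0} and {\bf S*} of~\cite{DK}.

An agent is \emph{weakly ordered} if it chooses all maximizers of a utility function, and \emph{linear} if that function is injective. A contract is \emph{beaten} at such an agent if the agent holds a strictly better one. When all agents are weakly ordered, (\ref{eq:stable}) says that $S$ consists precisely of the contracts beaten at none of their participants. Then the contracts held by one agent have equal utility. The \emph{tie size} of such a hypergraph is the largest size of an indifference class of an agent.

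A linear order \emph{respects} $f$ if the best element of each nonempty menu $A$ lies in $f(A)$. A family of orders \emph{represents} $f$ if they all respect $f$ and every $x\in f(A)$ is the best element of $A$ in one of them. In other words, $f$ is the union of the corresponding linear CFs. By~\cite{AM}, each of our CFs has such a representation, and each union of linear CFs is a Plott function. Let $\ell(f)$ be the least number of orders representing $f$.

Suppose that $f_i$ is represented by orders $\le_{i,\alpha}$, $\alpha=1,\ldots,\ell_i$. Given $S$, call an index $\alpha$ \emph{free} for $c$ at $i$ if no contract of $S(i)$ is strictly above $c$ in $\le_{i,\alpha}$. Then $S$ is stable if and only if, for every contract $c$,
\begin{equation}\label{eq:free}
c\in S\quad\Longleftrightarrow\quad c\ \mbox{ has a free index at each of its participants.}
\end{equation}

\noindent{\bf Definition.} A \emph{splitting} of an equipped hypergraph $G=(I,C,f)$ is a finite hypergraph $G'=(I',C')$ with weakly ordered agents, together with maps $\pi\colon I'\to I$ and $\pi\colon C'\to C$ such that $P(z)$ is mapped bijectively onto $P(\pi z)$ for each $z\in C'$. The preimages of an agent are its \emph{subagents}, and those of a contract are its \emph{copies}. A splitting is a \emph{reduction} if
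\begin{itemize}
\item[(a)] $\pi(S')$ is stable in $G$ whenever $S'$ is stable in $G'$;
\item[(b)] every stable $S$ in $G$ has a \emph{lift}, that is, a stable $S'$ with $\pi(S')=S$.
\end{itemize}
A splitting satisfying (b) is called a \emph{cover}.\medskip

Nothing is assumed about how the new preferences are related to the old ones. For instance, a subagent may rank the copies of one contract in widely separated places. The construction of~\cite{DK}, applied to every agent, gives the following; we recall the proof in Appendix~A.

\begin{theorem}[\cite{DK}]\label{th:DK}
If each $f_i$ is represented by $\ell_i$ orders, then $G$ has a reduction in which $i$ has $\ell_i$ subagents and $c$ has $\prod_{i\in P(c)}\ell_i$ copies. Each indifference class of a subagent of $i$ consists of $\prod_{j\in P(c)-i}\ell_j$ copies of a single contract $c$.
\end{theorem}

For a CF $g$ on $X$ and $x\in X$, let $\B(g,x)$ be the family of inclusion-maximal sets $B\subseteq X-x$ with $x\in g(B\cup x)$. Put $\mu(g,x)=|\B(g,x)|\ge1$. Our examples are built from two kinds of CFs.\medskip

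\noindent{\bf Example 1.} Let $X$ consist of $n+1$ linearly ordered elements, $x$ being the worst. Let $1\le q\le n$, and let $g$ choose the $q$ best elements of a menu (all of them if there are fewer). Then
$$
\mu(g,x)=\ell(g)=\binom{n}{q-1};
$$
see Appendix~B. Every positive integer occurs as this common value: take $q=2$ and $n\ge2$, or $q=n=1$.\medskip

\noindent{\bf Example 2.} Let $g$ be a CF on $X$. Replace each $y\in X$ by a good version $y^+$ and a poor version $y^-$. For $B\subseteq X$, put $B^-=\{y^-\colon y\in B\}$ and $B^\sharp=\{y^+,y^-\colon y\in B\}$. The \emph{doubling} $g^\sharp$ is the following CF on $X^\sharp$. Given a menu, apply $g$ to the set of elements having a version in it, and take the better offered version of each chosen element. (This is a case of the integration of CFs in~\cite[Sec.~2.3]{D}.) Orders representing $g$ give orders representing $g^\sharp$, with $y^+$ placed immediately above $y^-$. Since $g^\sharp$ acts on $X^-$ as $g$, we have $\ell(g^\sharp)=\ell(g)$.

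The next two facts are immediate from the definitions.
\begin{itemize}
\item[(D1)] For $B\in\B(g,x)$, the choice of $g^\sharp$ from $B^\sharp\cup x^-$ contains $x^-$ and no element of $B^-$.
\item[(D2)] For distinct $B,\widetilde B\in\B(g,x)$, the choice of $g^\sharp$ from $(B\cup\widetilde B)^-\cup x^-$ does not contain $x^-$.
\end{itemize}

\noindent{\bf Remark.} The word `homomorphism' is not defined in~\cite{DK}. The bijectivity required above holds for the construction there, and without it the question of ties would be trivial. Indeed, replace a weakly ordered agent by one private participant for each of its contracts and one linear agent for each pair of contracts that it ranks strictly. This does not change which contracts beat which, so it preserves the stable systems.

\section{Refused contracts and switches}

Fix a cover $G'$ of $G$, and fix a lift $S'$ of each stable system $S$. For a subagent $u$ of $i$ and $c\in C(i)$, let $h_u(c)$ be the largest utility for $u$ of a copy of $c$ in which $u$ participates. Put $h_u(c)=-\infty$ if there is no such copy.

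In general we do not know at which participant a copy of an unsigned contract is beaten. There is one situation where we do.\medskip

\noindent{\bf Definition.} A contract $c\in C(i)$ is \emph{refused by $i$} in a stable system $S$ if $c\notin S$ and all other participants of $c$ are idle in $S$.

\begin{lemma}\label{lem:refuse}
Let $c$ be refused by $i$ in $S$, and let $u$ be a subagent of $i$.

{\rm(i)} If $u$ participates in a copy of $c$, then $u$ is not idle in $S'$.

{\rm(ii)} If $u$ holds a copy of $d$ in $S'$, then $d\in S(i)$ and $h_u(d)>h_u(c)$.
\end{lemma}

\begin{proof}
Let $z$ be a copy of $c$ involving $u$. Since $z\notin S'$, it is beaten at some participant. Its participants other than $u$ are subagents of idle agents, so they are idle. Hence $z$ is beaten at $u$, which gives~(i). All contracts held by $u$ have the same utility, so all of them are better than $z$. Taking the best $z$, we get the inequality in~(ii); it is trivial if there is no $z$. Finally, $d\in S(i)$ since $\pi(S')=S$.
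\end{proof}

\begin{lemma}\label{lem:sep}
Let $S_1,S_2,T$ be stable systems. Suppose that $c$ is refused by $i$ in $T$, and that each contract of $T(i)$ is refused by $i$ in $S_1$ or in $S_2$. Then no subagent of $i$ holds a copy of $c$ both in $S_1'$ and in $S_2'$.
\end{lemma}

\begin{proof}
Suppose that $u$ does. Lemma~\ref{lem:refuse} applied to $T$ gives $d\in T(i)$ with $h_u(d)>h_u(c)$. Applied to a system $S_k$ in which $d$ is refused, it gives $h_u(c)>h_u(d)$, a contradiction.
\end{proof}

To use these lemmas, we need a single hypergraph whose stable systems present an agent with many different menus. Let $H$ be an equipped hypergraph with a distinguished set $D$ of \emph{pendant} contracts. Each $d\in D$ joins an agent $i_d$ to its own agent $w_d$, which has no other contract. For each $d\in D$, we attach a \emph{switch}. It consists of new agents $p_d,q_d$, two contracts $a_d,b_d$ between them, and a contract $s_d$ between $p_d$ and $w_d$. The preferences are
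$$
p_d\colon\ a_d>b_d\sim s_d,\qquad q_d\colon\ b_d>a_d,\qquad w_d\colon\ s_d>d.
$$
The same configuration occurs in Danilov's example in~\cite[Sec.~5]{D}. Denote the resulting hypergraph by $\widehat H$. If $H$ is a bipartite graph, so is $\widehat H$. The CFs of $p_d,q_d,w_d$ are unions of at most two linear ones.

For $A\subseteq D$, let $H_A$ be obtained from $H$ by deleting $D-A$ and restricting the CFs. We call the contracts of $A$ \emph{available}.

\begin{lemma}\label{lem:switch}
If $R$ is stable in $H_A$, then
$$
S=R\cup\{a_d\colon d\in A\}\cup\{b_d,s_d\colon d\in D-A\}
$$
is stable in $\widehat H$. Each $d\in A-R$ is refused by $i_d$ in $S$.
\end{lemma}

\begin{proof}
For $d\in A$, the contract $a_d$ is not beaten, while $b_d$ and $s_d$ are beaten at $p_d$. For $d\in D-A$, the contracts $b_d$ and $s_d$ are not beaten, $a_d$ is beaten at $q_d$, and $d$ is beaten at $w_d$. The participants of a contract of $H_A$ hold the same sets in $S$ as in $R$. So~(\ref{eq:stable}) holds for all contracts. If $d\in A-R$, then $w_d$ is idle.
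\end{proof}

Below we specify a stable system of $\widehat H$ by naming the available contracts and the set $R$.

\section{The number of subagents and copies}

Our first theorem says that, after doubling, an Aizerman--Malishevski representation can be recovered from any cover.

\begin{theorem}\label{th:agents}
For every CF $g$, there is a bipartite graph in which one agent $0$ has the CF $g^\sharp$, all other agents are weakly ordered, and every cover contains at least $\ell(g^\sharp)=\ell(g)$ subagents of $0$.
\end{theorem}

\begin{proof}
Let $g$ be a CF on $X$. Let $H$ be the star with center $0$ and pendant contracts $D=X^\sharp$, and consider a cover of $\widehat H$. By~(\ref{eq:star}) and Lemma~\ref{lem:switch}, each menu $M\subseteq X^\sharp$ gives a stable system $S_M$ with $S_M(0)=g^\sharp(M)$, in which the other contracts of $M$ are refused by $0$.

Fix an order $\le_*$ respecting $g$. For a subagent $u$ of $0$, define a linear order $\le_u$ on $X$ by comparing the values $h_u(y^-)$, $y\in X$, and breaking ties by $\le_*$. We show that these orders represent $g$.

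Let $y$ be the $\le_u$-best element of a nonempty $A\subseteq X$. If $h_u(y^-)=-\infty$, then $\le_u$ agrees with $\le_*$ on $A$, so $y\in g(A)$. Suppose that $h_u(y^-)$ is finite and $y\notin g(A)$. Then $y^-$ is refused in $S_{A^-}$, and Lemma~\ref{lem:refuse} gives $x\in g(A)$ with $h_u(x^-)>h_u(y^-)$. This contradicts the choice of $y$. Hence $\le_u$ respects $g$.

Now let $x\in g(A)$, and take $M=(A-x)^\sharp\cup x^-$. Then $x^-\in S_M$, so some subagent $u$ of $0$ holds a copy of $x^-$ in $S'_M$. For each $y\in A-x$, the contract $y^-$ is refused in $S_M$, because $y^+\in M$. By Lemma~\ref{lem:refuse}(ii), $h_u(x^-)>h_u(y^-)$. So $x$ is the $\le_u$-best element of $A$.
\end{proof}

Next we show that the contributions of different participants of a contract must be multiplied.

\begin{theorem}\label{th:copies}
Let $g_i$ be a CF on $X_i$ and let $x_i\in X_i$, for $i=1,\ldots,r$. There is an equipped hypergraph with a contract $c$, $P(c)=\{1,\ldots,r\}$, such that agent $i$ has degree $2|X_i|-1$ and a CF represented by $\ell(g_i)$ orders, all other agents are weakly ordered, all other contracts are binary, and in every cover $c$ has at least
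$$
\mu(g_1,x_1)\cdots\mu(g_r,x_r)
$$
copies. In particular, for any positive integers $\ell_1,\ldots,\ell_r$, the number $\ell_1\cdots\ell_r$ in Theorem~\ref{th:DK} cannot be lowered.
\end{theorem}

\begin{proof}
Assume the sets $X_i$ to be disjoint. In $H$, agent $i$ has the common contract $c$ and the pendant contracts $(X_i-x_i)^\sharp$. It chooses by $g_i^\sharp$, treating $c$ as $x_i^-$. Consider a cover of $\widehat H$.

For a tuple $\mathbf B=(B_1,\ldots,B_r)$ with $B_i\in\B(g_i,x_i)$, make the contracts of $B_1^\sharp,\ldots,B_r^\sharp$ available, and let $R$ be the union of the sets $g_i^\sharp(B_i^\sharp\cup c)$. By (D1), each of these sets contains $c$. So $R$ is stable, by~(\ref{eq:star}). In the corresponding system $S_{\mathbf B}$, all contracts of $B_i^-$ are refused by $i$. Select a copy $z_{\mathbf B}$ of $c$ in $S'_{\mathbf B}$.

Let two tuples $\mathbf B,\widetilde{\mathbf B}$ differ in position $i$. Make only the contracts of $M=(B_i\cup\widetilde B_i)^-$ available, and take $R=g_i^\sharp(M\cup c)$. By (D2), $c\notin R$, and $R$ is stable by~(\ref{eq:star}). In the corresponding system $T$, the other participants of $c$ are idle. Thus $c$ is refused by $i$ in $T$, and $T(i)\subseteq B_i^-\cup\widetilde B_i^-$. By Lemma~\ref{lem:sep}, the copies $z_{\mathbf B}$ and $z_{\widetilde{\mathbf B}}$ involve different subagents of $i$. Therefore all the copies $z_{\mathbf B}$ are distinct.

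For the last assertion, take $g_i$ from Example~1 with $\mu(g_i,x_i)=\ell(g_i)=\ell_i$.
\end{proof}

\section{The size of ties}

Large ties do not follow from the preceding results, since one could try to spread the many copies of a contract over many subagents. We show that this attempt fails on a cycle. With small ties, each agent of the cycle would need more active subagents than the previous one.

\begin{theorem}\label{th:ties}
Let $g$ be a CF on $n+1$ elements and let $x$ be one of them. There is a bipartite graph with $32n+20$ contracts, whose CFs are represented by at most $\max\{\ell(g),2\}$ orders, with the following property. Every cover has a stable system in which some subagent holds at least $\mu(g,x)$ copies of one contract.

In particular, for each $\ell\ge2$ there is a bipartite graph whose CFs are represented by at most $\ell$ orders and all of whose covers have tie size at least $\ell$.
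\end{theorem}

\begin{proof}
Let $X$ be the ground set of $g$, and write $\B=\B(g,x)$ and $\mu=|\B|$. The graph $H$ contains a cycle of four agents $v_k$ and four contracts $c_k$, where $P(c_k)=\{v_{k-1},v_k\}$ and indices are taken modulo $4$. The pendant contracts at $v_k$ are a contract $e_k$ and a separate copy of the set $(X-x)^\sharp$. Agent $v_k$ chooses as follows:
\begin{itemize}
\item if $e_k$ is offered, it takes $e_k$ alone;
\item otherwise, if $c_{k+1}$ is offered, it takes $c_{k+1}$ alone;
\item otherwise it applies $g^\sharp$, treating $c_k$ as $x^-$.
\end{itemize}
This CF is represented by $\ell(g)$ orders, all beginning with $e_k,c_{k+1}$. The graph $\widehat H$ is bipartite and has $4+16(2n+1)$ contracts. We use two families of its stable systems.\medskip

\emph{The systems $Z(k,B)$, for $B\in\B$.} Make available $e_{k+1}$ and the contracts $B^\sharp$ at $v_k$. Take
$$
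R=\{e_{k+1}\}\cup g^\sharp(B^\sharp\cup c_k).
$$
By (D1), $c_k\in R$, and $v_{k-1}$ holds $c_k$ alone. The contracts $c_{k+1}$ and $c_{k+2}$ fail the test in~(\ref{eq:stable}) at $v_{k+1}$, because of $e_{k+1}$. The contract $c_{k-1}$ fails it at $v_{k-1}$, because of $c_k$. Together with~(\ref{eq:star}), this shows that $R$ is stable. Agent $v_{k+2}=v_{k-2}$ is idle. So in $Z(k,B)$ the contract $c_{k-1}$ is refused by $v_{k-1}$, and the contracts $B^-$ are refused by $v_k$.\medskip

\emph{The systems $T(k,B,\widetilde B)$, for distinct $B,\widetilde B\in\B$.} Make available $e_{k+1}$, $e_{k+2}$ and the contracts $M=(B\cup\widetilde B)^-$ at $v_k$. Take
$$
R=\{e_{k+1},e_{k+2}\}\cup g^\sharp(M\cup c_k).
$$
By (D2), $c_k\notin R$. Each of the other three contracts of the cycle fails the test at $v_{k+1}$ or $v_{k+2}$. So $R$ is stable, again by~(\ref{eq:star}). Agent $v_{k-1}$ is idle. Hence $c_k$ is refused by $v_k$, and $v_k$ holds a subset of $B^-\cup\widetilde B^-$.\medskip

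Now take any cover of $\widehat H$. Let $U(k,B)$ be the set of subagents of $v_k$ which hold a copy of $c_k$ in the lift of $Z(k,B)$. It is nonempty. For fixed $k$, the $\mu$ sets $U(k,B)$ are pairwise disjoint, by Lemma~\ref{lem:sep} applied to $Z(k,B)$, $Z(k,\widetilde B)$ and $T(k,B,\widetilde B)$.

Let $N$ be the least size of the sets $U(k,B)$ over all $k$ and $B$, and let it be attained by $U(k+1,B_0)$. Put $Z=Z(k+1,B_0)$. The union of the sets $U(k,B)$, $B\in\B$, contains at least $\mu N$ subagents of $v_k$, each participating in a copy of $c_k$. In $Z$, the contract $c_k$ is refused by $v_k$, and $v_k$ holds only $c_{k+1}$. By Lemma~\ref{lem:refuse}, each of these subagents holds a copy of $c_{k+1}$ in $Z'$. A copy involves just one subagent of $v_k$, so $Z'$ contains at least $\mu N$ copies of $c_{k+1}$.

The other participant of each of these copies lies in $U(k+1,B_0)$, a set of size $N$. Some member of this set therefore holds at least $\mu$ of them, and they belong to one of its indifference classes. The last assertion of the theorem follows from Example~1.
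\end{proof}

Thus the bound $\ell$ given by Theorem~\ref{th:DK} for graphs is exact. It follows that each increase in the permitted tie size gives strictly more power.

\begin{corollary}\label{cor:hier}
For every $t\ge2$, there is a bipartite graph with weakly ordered agents and tie size $t$ which has no cover of smaller tie size.
\end{corollary}

\begin{proof}
Take the product reduction of the graph from Theorem~\ref{th:ties} with $\ell=t$. It is bipartite and has tie size at most $t$. Each of its covers, including itself, is a cover of the original graph, so has tie size at least $t$.
\end{proof}

Taking $q=\lfloor n/2\rfloor+1$ in Example~1, we obtain explicit exponential bounds from Theorems~\ref{th:agents}, \ref{th:copies} and~\ref{th:ties}.

\begin{corollary}\label{cor:exp}
Let $n\ge1$, $r\ge2$ and $L=\binom{n}{\lfloor n/2\rfloor}\ge 2^n/(n+1)$. There exist:

{\rm(i)} a bipartite graph of maximum degree $2n+2$ with an agent that has at least $L$ subagents in every cover;

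{\rm(ii)} a hypergraph of rank $r$ and maximum degree $2n+1$ with a contract that has at least $L^r$ copies in every cover;

{\rm(iii)} a bipartite graph with $32n+20$ contracts and maximum degree $2n+3$, every cover of which has tie size at least $L$.
\end{corollary}

A CF on $\Delta$ elements is represented by at most $\Delta2^\Delta$ orders, one for each pair $(A,y)$ with $y$ chosen from $A$. So, in terms of the maximum degree $\Delta$, the worst-case values of these three quantities are $2^{\Theta(\Delta)}$, $2^{\Theta(r\Delta)}$ and $2^{\Theta(\Delta)}$, respectively.

\section{A reduction with smaller ties}

In rank $r$, the product reduction has ties of size up to $\ell^{r-1}$. In contrast to the number of copies, this product can be avoided.

\begin{theorem}\label{th:upper}
Let $G$ have rank at most $r$, and let each of its CFs be represented by at most $\ell$ orders. Then $G$ has a reduction with at most $r\ell$ subagents of each agent, at most $r^{r+1}\ell^r$ copies of each contract, and tie size at most $r^{r-1}\ell$.
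\end{theorem}

The idea is to serve the participants of a signed contract separately. To give the contract to all interested subagents of one participant, it suffices to use the first interested order of each other participant. We provide $r$ subagents for each order, so that these $|P(c)|$ tasks do not obstruct one another.\medskip

\emph{Construction.} Let $f_i$ be represented by $\le_{i,\alpha}$, $\alpha=1,\ldots,\ell_i$. The subagents are the triples $(i,\alpha,\rho)$ with $\rho=1,\ldots,r$. The $r$ subagents with given $i$ and $\alpha$ form the \emph{team} $(i,\alpha)$. For each contract $c$, fix a surjection $\kappa_c\colon\{1,\ldots,r\}\to P(c)$ and an enumeration of $P(c)$.

A copy of $c$ is specified by a \emph{direction} $j\in P(c)$ and by a subagent $(i,\alpha_i,\rho_i)$ of each $i\in P(c)$; these subagents are its participants. All such specifications are allowed. The \emph{key} of the copy is the vector $\alpha_{-j}=(\alpha_i\colon i\in P(c)-j)$. Subagent $(i,\alpha,\rho)$ compares its copies by three criteria, applied in turn:
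\begin{itemize}
\item[1)] the underlying contract $c$, according to $\le_{i,\alpha}$;
\item[2)] the direction, according to a fixed linear order on $P(c)$ in which $\kappa_c(\rho)$ is best;
\item[3)] the key, a lexicographically smaller one being better.
\end{itemize}
Equivalent copies have the same contract, direction $j$ and key. They can differ only in $\alpha_j$ and in the numbers $\rho_{i'}$ with $i'\ne i$. This gives the bound on the tie size, and the other two bounds are clear. It remains to check (a) and (b).\medskip

\noindent{\bf Proof of (a).} Let $S'$ be stable and $S=\pi(S')$. Each subagent holds copies of at most one contract.

First we show that the members of a team are all idle or all hold copies of the same contract. Let $(i,\alpha,\rho)$ hold a copy $z$ of $c$. Replacing this participant by a teammate $(i,\alpha,\widetilde\rho)$, we get a copy $\widetilde z$ which is equivalent to $z$ for the other participants. So $\widetilde z$ is not beaten at them. Hence it belongs to $S'$ or is beaten at $(i,\alpha,\widetilde\rho)$. In both cases the teammate holds a copy of a contract which is not below $c$ in $\le_{i,\alpha}$. The assertion follows by symmetry, and we may speak of the contract held by a team.

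Call $\alpha$ \emph{open} for $c$ at $i$ if the team $(i,\alpha)$ holds no contract strictly above $c$ in $\le_{i,\alpha}$. A copy of $c$ in $S'$ uses only open indices. Conversely, suppose that $c$ has an open index at each participant $i$, and let $\alpha_i^*$ be the least one. Take any $j\in P(c)$, any index $\beta$ open for $c$ at $j$, and a number $\rho$ with $\kappa_c(\rho)=j$. Consider the copy $z$ of direction $j$ with key $\alpha^*_{-j}$, with $\alpha_j=\beta$, and with $\rho_i=\rho$ for all $i$. It is not beaten by criterion~1), since its indices are open. It is not beaten by criterion~2), since $j$ is the best direction for all its participants. It is not beaten by criterion~3), since its key is the least one composed of open indices. So $z\in S'$, and the team $(j,\beta)$ holds $c$.

Thus $c\in S$ if and only if $c$ has an open index at each participant, and in this case every team with an open index holds $c$.

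Finally, let $S(i)\ne\emptyset$ and let $d$ be its best contract in $\le_{i,\alpha}$. The team $(i,\alpha)$ can hold only a contract of $S(i)$, so $\alpha$ is open for $d$ at $i$. Hence the team holds $d$. It follows that the open indices are precisely the free ones, which is also clear when $S(i)=\emptyset$. By~(\ref{eq:free}), $S$ is stable. \hfill$\Box$\medskip

\noindent{\bf Proof of (b).} Let $S$ be stable. For $c\in S$ and $i\in P(c)$, an index $\alpha$ is free for $c$ at $i$ exactly when $c$ is the best contract of $S(i)$ in $\le_{i,\alpha}$. Such indices exist by~(\ref{eq:free}); let $\alpha_i^*=\alpha_i^*(c)$ be the least one. Let $S'$ consist of those copies of contracts $c\in S$ which satisfy the following conditions, where $j$ is the direction of the copy:
\begin{itemize}
\item[(C1)] each $\alpha_i$ is free for $c$ at $i$;
\item[(C2)] the key equals $\alpha^*_{-j}$;
\item[(C3)] $\kappa_c(\rho_i)=j$ for each $i$ with $\alpha_i=\alpha_i^*$.
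\end{itemize}

Consider a subagent $u=(i,\beta,\rho)$ with $S(i)\ne\emptyset$, and let $c$ be the best contract of $S(i)$ in $\le_{i,\beta}$. By (C1), $u$ holds only copies of $c$. They all have the same direction $j$. Namely, $j=\kappa_c(\rho)$ if $\beta=\alpha_i^*$, by (C3), and $j=i$ otherwise, by (C2). They all have the key $\alpha^*_{-j}$. Moreover, $u$ does hold such a copy: for each other participant $i'$ of $c$, take $\alpha_{i'}=\alpha^*_{i'}$ and $\rho_{i'}\in\kappa_c^{-1}(j)$. Consequently $\pi(S')=S$, and no member of $S'$ is beaten.

Now let $z\notin S'$ be a copy of a contract $c$, with direction $j$. If some index $\alpha_i$ of $z$ is not free, then $z$ is beaten by criterion~1) at $(i,\alpha_i,\rho_i)$. Otherwise $c\in S$ by~(\ref{eq:free}), and (C1) holds. If (C3) fails for some $i$, then $(i,\alpha_i,\rho_i)$ holds a copy of $c$ of its best direction $\kappa_c(\rho_i)\ne j$, so $z$ is beaten by criterion~2). If (C3) holds, then (C2) fails. In this case the participant $(j,\alpha_j,\rho_j)$ holds a copy of $c$ of direction $j$, whether or not $\alpha_j=\alpha_j^*$. Its key $\alpha^*_{-j}$ is smaller than that of $z$, so $z$ is beaten by criterion~3). Hence $S'$ is stable. \hfill$\Box$\medskip

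This proves Theorem~\ref{th:upper}. Let $\tau(r,\ell)$ be the least $t$ such that every hypergraph of rank at most $r$, with CFs represented by at most $\ell$ orders, has a reduction of tie size at most $t$. Theorems~\ref{th:DK}, \ref{th:ties} and~\ref{th:upper} give the following.

\begin{corollary}
For all $r,\ell\ge2$,
$$
\ell\le\tau(r,\ell)\le\min\{\ell^{r-1},\,r^{r-1}\ell\}.
$$
In particular, $\tau(2,\ell)=\ell$, and $\tau(r,\ell)=\Theta(\ell)$ for every fixed $r$.
\end{corollary}

For fixed $r$, the reduction of Theorem~\ref{th:upper} thus has the optimal worst-case order of growth in $\ell$ in all three respects simultaneously. We have not determined the exact value of $\tau(r,\ell)$ for $r\ge3$, nor whether it depends on $r$.

\section*{Appendixes}
\appendix

\section{Proof of Theorem~\ref{th:DK}}

The subagents are the pairs $(i,\alpha)$. A contract $c$ has one copy for each vector $(\alpha_i\colon i\in P(c))$, with participants $(i,\alpha_i)$. Subagent $(i,\alpha)$ compares copies by applying $\le_{i,\alpha}$ to the underlying contracts. The stated numbers are clear.

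For $S\subseteq C$, let $S^*$ be the set of copies all of whose indices are free. By~(\ref{eq:free}), $S$ is stable if and only if $\pi(S^*)=S$. Call a set $S'$ with $\pi(S')=S$ \emph{full} if each $(i,\alpha)$ with $S(i)\ne\emptyset$ holds a copy of the best contract of $S(i)$ in $\le_{i,\alpha}$. If $S'$ is full, then the copies not beaten in $S'$ form exactly the set $S^*$.

Let $S'$ be stable, $S=\pi(S')$, and let $c$ be the best contract of $S(i)$ in $\le_{i,\alpha}$. Take a copy of $c$ in $S'$ and change its index at $i$ to $\alpha$. The new copy is beaten nowhere, so it lies in $S'$. Thus $S'$ is full, whence $S'=S^*$ and $S$ is stable. Conversely, let $S$ be stable. Then $\pi(S^*)=S$, and $S^*$ is full, because each contract of $S$ has a free index at every participant. So $S^*$ is stable. \hfill$\Box$

\section{Choice functions with a quota}

Here we verify the formula in Example~1. The least number of orders representing such CFs was determined by Do\u{g}an, Do\u{g}an and Y{\i}ld{\i}z~\cite{DDY}; we include an argument for completeness.

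Clearly, $\B(g,x)$ consists of the $(q-1)$-element subsets of $X-x$. For each such set $B$, a representation must contain an order in which $x$ is above $B$. Since this order respects $g$, the set of all elements below $x$ is exactly $B$. Hence $\ell(g)\ge\mu(g,x)=\binom n{q-1}$.

For the opposite inequality, let $\le_B$ be obtained from the given order by moving $B$ to the bottom. A menu contained in $B$ is chosen entirely. In any other menu $A$, the $\le_B$-best element is the best element of $A-B$, and at most $q-1$ elements of $A$ precede it in the given order. So $\le_B$ respects $g$. If $y\in g(A)$, then at most $q-1$ elements of $A$ precede $y$. Since $q\le n$, they are contained in some $B\in\B(g,x)$ with $y\notin B$. Then $y$ is the $\le_B$-best element of $A$. Thus the orders $\le_B$ represent $g$.

\end{document}
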